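# A Closed-form Example for the Least Q-order of Variable Metric Algorithms

Claude

*Autonomous unpublished manuscript*

Yuan (1984) proved that, in $n\ge2$ variables, the $Q$-orders of variable metric algorithms with exact line searches have infimum 1 over the convex, twice continuously differentiable functions whose Hessian is positive definite at the solution. We give a short proof that needs no interpolation. For $0<a<1$, the algorithm is applied to $\frac12\|x\|^2+\|x\|^{2+a^2}/(2+a^2)$ with an explicit starting point and matrix, and its $Q$-order is found to be exactly $1+a$.

## 1. Introduction

We ask how low the $Q$-order of a variable metric algorithm can be. Let $\mathcal F_n$ be the class of convex, twice continuously differentiable functions $F:\mathbb R^n\to\mathbb R$ that have a minimizer $x^*$ at which $\nabla^2F$ is positive definite. Given a point $x_k$ and a symmetric positive definite matrix $B_k$, the algorithm sets

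$$d_k=-B_k^{-1}\nabla F(x_k),\qquad x_{k+1}=x_k+\alpha_kd_k, \tag{1.1}$$

where the line search is exact, that is, $\alpha_k$ minimizes $F(x_k+\alpha d_k)$. With $\delta_k=x_{k+1}-x_k$ and $\gamma_k=\nabla F(x_{k+1})-\nabla F(x_k)$, the next matrix is taken from the family of Broyden (1970),

$$B_{k+1}=B_k-\frac{B_k\delta_k\delta_k^TB_k}{\delta_k^TB_k\delta_k}+\frac{\gamma_k\gamma_k^T}{\delta_k^T\gamma_k}+\phi_kw_kw_k^T,\qquad w_k=\frac{\gamma_k}{\delta_k^T\gamma_k}-\frac{B_k\delta_k}{\delta_k^TB_k\delta_k}. \tag{1.2}$$

We allow any $\phi_k$ that keeps the matrix positive definite. When $\delta_k^T\gamma_k>0$ this includes every $\phi_k\ge0$, and hence the BFGS and DFP formulae. The update gives $B_{k+1}\delta_k=\gamma_k$, so the exact line search implies the familiar conjugacy condition

$$d_{k+1}^T\gamma_k=-\nabla F(x_{k+1})^T\delta_k=0. \tag{1.3}$$

The $Q$-order of a sequence that converges to $x^*$ without reaching it is the supremum of the numbers $q$ for which

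$$\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^q) \tag{1.4}$$

(see Ortega & Rheinboldt, 1970). A run that terminates has infinite order. All norms below are Euclidean.

Under stronger hypotheses on $F$, Powell (1971) proved superlinear convergence, and Burmeister (1973), Ritter (1980) and Powell (1983) bounded the error after $n$ further steps. Yuan (1984), building on an idea of Powell (1983), showed that no $Q$-order greater than 1 holds throughout $\mathcal F_n$. He prescribes iterates on two curves, finds compatible gradients by solving a functional equation with an infinite product, and then interpolates. For the continuity of the second derivatives he refers to a separate report.

Recently Liu, Li & Wen (2026) proved the stronger result that order 1 is attained by an infinitely differentiable function. They construct gradients by an alternating induction, and realize them by means of bump functions and convex conjugacy. Miao *et al.* (2026) report another infinitely differentiable example, obtained with the implicit function theorem.

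In these proofs the work lies in building a function together with a suitable sequence of iterates. We instead fix an elementary function of $\|x\|$ and calculate what the algorithm does. Each line search is then an orthogonal projection, and the iteration reduces to a recurrence for one length and one angle. This geometric description is due to Lewis & Overton (2013), who used it to prove linear convergence on the nonsmooth function $\|x\|$ in two variables. Our contribution is the observation that, for a quadratic plus a slightly higher power of the norm, it yields Yuan's theorem.

## 2. The Result

For $n=1$ the first line search finds the solution, so only $n\ge2$ is of interest. The first assertion below is Yuan's theorem, and the second is the example by which we prove it.

**THEOREM 2.1.** *Let $n\ge2$. The infimum of the $Q$-order of algorithm (1.1)–(1.2), taken over $F\in\mathcal F_n$ and all starting data, is 1. More precisely, let $0<a<1$, $p=a^2$, and*

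$$F(x)=\frac{\|x\|^2}{2}+\frac{\|x\|^{2+p}}{2+p}, \tag{2.1}$$

$$x_1=(1,0,\dots,0)^T,\qquad B_1=\begin{pmatrix}2&1\\1&1\end{pmatrix}\oplus I_{n-2}. \tag{2.2}$$

*Then $F\in\mathcal F_n$ is uniformly convex and, for all allowed $\phi_k$, the iterates are nonzero, converge to $x^*=0$, and satisfy*

$$\lim_{k\to\infty}\frac{\|x_{k+1}\|}{\|x_k\|^{1+a}}=1. \tag{2.3}$$

*Proof.* For any $F\in\mathcal F_n$, the difference $F(x)-F(x^*)$ lies between two positive multiples of $\|x-x^*\|^2$ near $x^*$. Since $F(x_{k+1})\le F(x_k)$, no $Q$-order is less than 1. The limit (2.3) gives $Q$-order $1+a$, where $a$ is arbitrarily small, so it suffices to prove the assertions about the example.

*The function.* Write $r=\|x\|$ and $c(r)=1+r^p$. For $x\ne0$,

$$\nabla F(x)=c(r)\,x,\qquad \nabla^2F(x)=c(r)\,I+rc'(r)\,\frac{xx^T}{r^2}. \tag{2.4}$$

As $r\to0$ we have $c(r)\to1$ and $rc'(r)\to0$, so $\nabla F(x)=x+o(r)$ and $\nabla^2F(x)\to I=\nabla^2F(0)$. Thus $F$ is twice continuously differentiable, with $\nabla^2F\succeq I$ everywhere and $x^*=0$.

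*One iteration.* The calculation stays in the plane $P$ of the first two coordinates. Indeed, if $x_k\in P$ and $B_k$ has the block form of $B_1$, then $d_k$, $x_{k+1}$, $B_k\delta_k$ and $\gamma_k$ lie in $P$, so (1.2) changes only the leading $2\times2$ block.

Let $r_k=\|x_k\|$, and let $\theta_k$ be the angle between $d_k$ and $-x_k$. The direction $d_1$ is a positive multiple of $(-1,1,0,\dots,0)^T$, so $r_1=1$ and $\theta_1=\pi/4$. We claim that, if $r_k>0$ and $0<\theta_k\le\pi/4$, then

$$r_{k+1}=r_k\sin\theta_k,\qquad \tan\theta_{k+1}=\lambda_k\tan\theta_k, \tag{2.5}$$

where $\lambda_k=1-c(r_{k+1})/c(r_k)$.

Because $F$ increases with $\|x\|$, the point $x_{k+1}$ is the foot of the perpendicular from the origin to the search line. Hence $x_{k+1}$ and $\delta_k$ form an orthogonal basis of $P$, with lengths $r_k\sin\theta_k$ and $r_k\cos\theta_k$. In particular $0<c(r_{k+1})<c(r_k)$, so $0<\lambda_k<1$. By (2.4),

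$$\gamma_k=c(r_{k+1})x_{k+1}-c(r_k)x_k=c(r_k)\,(\delta_k-\lambda_kx_{k+1}).$$

Thus $\delta_k^T\gamma_k>0$ and the update is well defined. Write $d_{k+1}=-\xi x_{k+1}-\eta\delta_k$. Here $\xi>0$, because $d_{k+1}$ is a descent direction, and (1.3) reads $\eta\|\delta_k\|^2=\xi\lambda_kr_{k+1}^2$. Therefore

$$\tan\theta_{k+1}=\frac{\eta\|\delta_k\|}{\xi r_{k+1}}=\lambda_k\frac{r_{k+1}}{\|\delta_k\|}=\lambda_k\tan\theta_k,$$

which proves the claim. By induction, (2.5) holds for every $k$, with $0<\theta_k\le\pi/4$ and $0<r_{k+1}\le r_k/\sqrt2$. Consequently $r_k\to0$, which gives $\lambda_k\to0$ and then $\theta_k\to0$.

*The rate.* Since $\lambda_k=r_k^p(1-\sin^p\theta_k)/(1+r_k^p)$, the second equation of (2.5) can be written as

$$\sin\theta_{k+1}=\mu_k\,r_k^p\sin\theta_k,\qquad \mu_k=\frac{1-\sin^p\theta_k}{1+r_k^p}\cdot\frac{\cos\theta_{k+1}}{\cos\theta_k}\longrightarrow1 .$$

Let $u_k=r_{k+1}/r_k^{1+a}=r_k^{-a}\sin\theta_k$ be the quotient in (2.3). Because $p=a^2$,

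$$u_{k+1}=\frac{\mu_k\,r_k^{a^2}\sin\theta_k}{(r_k\sin\theta_k)^a}=\mu_k\,u_k^{1-a}. \tag{2.6}$$

Hence $|\log u_{k+1}|\le(1-a)|\log u_k|+o(1)$. It follows that $|\log u_k|$ is bounded, and that its upper limit $\ell$ satisfies $\ell\le(1-a)\ell$. So $\ell=0$, which is (2.3). ∎

## 3. Discussion

The choice $a=1/N$, $N\ge2$, gives the orders $1+1/N$ of Yuan's examples. If the starting matrix is required to be $I$, one makes the change of variables $z=B_1^{1/2}x$, under which the algorithm and the $Q$-order are invariant.

Yuan (1984) records a referee's comparison with Newton's method, which has order at least $1+p$ when the Hessian is Hölder continuous with exponent $p$. Function (2.1) is of the standard kind on which Newton's method with unit steps has exactly that order. Theorem 2.1 shows that on the same function the variable metric algorithm, started from (2.2), has order $1+\sqrt p$. The Hessian of (2.1) is not Lipschitz continuous at the origin, so there is no conflict with the $n$-step bounds mentioned in Section 1. For the same reason, our argument does not give the infinitely differentiable result of Liu, Li & Wen (2026).

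Yuan also remarks that the $R$-order of his examples, which is $\liminf_{k\to\infty}(-\log\|x_k-x^*\|)^{1/k}$, becomes large as their $Q$-order approaches 1. In our example both orders are $1+a$. However, the same recurrence (2.5) can separate them completely. The Appendix, which is not needed for Theorem 2.1, gives a function in $\mathcal F_n$ for which the $Q$-order equals 1 and the $R$-order is infinite.

## Appendix

**PROPOSITION A.1.** *For each $n\ge2$ there is a uniformly convex $F\in\mathcal F_n$ on which algorithm (1.1)–(1.2), started from (2.2), has $Q$-order 1 and infinite $R$-order.*

*Proof.* This time we choose the factors $\lambda_k$ first. Let $m_k=k!$ if $k$ is a perfect square and $m_k=k$ otherwise, and put $\lambda_k=e^{-m_k}$. Define $r_k$ and acute angles $\theta_k$ by (2.5), with $r_1=1$ and $\theta_1=\pi/4$. Since $\sum\lambda_k<\infty$, the numbers $c_k=\prod_{i\ge k}(1-\lambda_i)^{-1}$ decrease strictly to 1, and $1-c_{k+1}/c_k=\lambda_k$.

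Take a smooth nondecreasing function $\psi$ with $\psi(t)=0$ for $t\le1/\sqrt2$ and $\psi(t)=1$ for $t\ge1$. Set $c(0)=1$, $c(r)=c_1$ for $r\ge1$, and

$$c(r)=c_{k+1}+(c_k-c_{k+1})\,\psi(r/r_k),\qquad r_{k+1}\le r\le r_k. \tag{A.1}$$

Because $r_{k+1}\le r_k/\sqrt2$, the function $c$ is smooth and nondecreasing for $r>0$, with $c(r_k)=c_k$. On the interval in (A.1) we have $0\le rc'(r)\le(c_k-c_{k+1})\max\psi'$, so $c(r)\to1$ and $rc'(r)\to0$ as $r\to0$. The function $F(x)=\int_0^{\|x\|}s\,c(s)\,ds$ satisfies (2.4), so, as before, it lies in $\mathcal F_n$ and has $\nabla^2F\succeq I$. The derivation of (2.5) used only (2.4), the positivity of $c$ and the inequality $c(r_{k+1})<c(r_k)$. Hence, by induction, the algorithm generates exactly the chosen $r_k$ and $\theta_k$.

Let $L_k=-\log r_k\ge0$. From (2.5),

$$L_{k+1}-L_k=m_1+\dots+m_{k-1}-\log\cos\theta_k .$$

The last term is bounded and the largest factorial dominates the sum, so for all large $j$

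$$(j^2)!\le L_{k+1}-L_k\le2\,(j^2)!,\qquad j^2<k\le(j+1)^2. \tag{A.2}$$

In this range $L_{k+1}\ge(j^2)!$, so $L_k^{1/k}\to\infty$ and the $R$-order is infinite. For $k=(j+1)^2$, adding the preceding $2j$ increments gives $L_k\ge2j\,(j^2)!$, and then (A.2) gives $L_{k+1}/L_k\le1+1/j$. Since (1.4) implies $\liminf L_{k+1}/L_k\ge q$, the $Q$-order is 1. ∎
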